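\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{framed}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\rI}{\mathrm{I}}

\title{\textbf{Qubit Insertion-Deletion Channels:\\ An Elementary Reduction to Corruptions and Erasures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leahy, Touchette and Yao showed that a qubit insertion-deletion channel of error rate $\delta\le 1/2$ can be used, efficiently, to send $n$ qubits with $O(n\sqrt{\delta\log(1/\delta)})$ corruptions and erasures. We give a short, self-contained proof of this theorem in their model. It yields communication rate $1-O(\sqrt{\delta\log(1/\delta)})$, the same block structure for the errors, and a deterministic polynomial-time construction. The message is cut into chunks, and each chunk is labelled and written as a codeword that cannot overlap any other codeword. The receiver measures only the locations and labels of the codewords, and computes one longest common subsequence. The labels are chosen greedily, and one averaging argument replaces the construction of synchronization strings.
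\end{abstract}

\section{Introduction}

Standard quantum error correction assumes that the receiver knows which qubit is which. A channel that inserts and deletes qubits takes this knowledge away, and the receiver cannot get it back by reading the transmission, because that would destroy the message. Leahy, Touchette and Yao~\cite{LTY19} formalized such \emph{quantum insdel channels}. Their main theorem efficiently reduces a $\delta$ fraction of insertions and deletions of qubits to an $O(\sqrt{\delta\log(1/\delta)})$ fraction of corruptions and erasures. (The later marker constructions of~\cite{Hag23,SNN26} address a different regime: each marker is longer than the total number of errors.)

The tools behind this theorem are classical. Efficient, asymptotically good insdel codes go back to Schulman and Zuckerman~\cite{SZ99}. Haeupler and Shahrasbi~\cite{HS17} reduced insdel errors to ordinary ones by labelling positions with a \emph{synchronization string}, and with Vitercik~\cite{HSV18} they treated binary channels. The proof in~\cite{LTY19} adapts that treatment. It separates chunks by barriers, considers how barriers can be lost or forged, and then cites the construction of synchronization strings and their relative-suffix-distance decoder. The simplest replacement we know for the cited part is in the survey~\cite[Section~2.1]{HS21}: take a random \emph{self-matching string} and decode by several rounds of longest common subsequence computations. Deterministic constructions have used heavier tools, such as the Lov\'asz local lemma with further composition steps~\cite{HS18,CHLSW19}, or almost $k$-wise independent sample spaces~\cite{CJLW18}.

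In this paper, we prove the theorem of~\cite{LTY19} from first principles, for $\delta\le1/2$ and with a deterministic construction. We keep its outline, which is to send labelled chunks, and its chunk size. Two changes make the proof short.
\begin{itemize}
\item Each labelled chunk is sent as a word of a \emph{non-overlapping code}. This one property shows that the receiver's measurement does not disturb undamaged chunks, and that he cannot find too many chunks. Lost and forged barriers need no case analysis.
\item The labels are chosen \emph{greedily}, each one minimizing a weighted count of self-matchings. The analysis is a geometric series, and one longest common subsequence suffices for decoding.
\end{itemize}

Several ingredients are known, although we prove them in the form we need. Non-overlapping codes built from a run of zeros go back to Gilbert and Levenshtein~\cite{Gil60,Lev64}. Our encoder uses a standard masking trick, and encoders with less redundancy are in~\cite{LY18}. Self-matchings, and their use with longest common subsequences, are due to~\cite{HS17}. Comparing a single maximum matching with the true one also appears in document exchange~\cite{CJLW18,Hae19}. The greedy rule is an instance of the potential method of Erd\H{o}s and Selfridge~\cite{ES73}. Our contributions are the potential in Lemma~\ref{lem:labels}, which we have not seen elsewhere, and the use of non-overlap to handle the measurement and the error count together.

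\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:frames} recalls the channel model and shows how to find chunks without disturbing them. Section~\ref{sec:labels} constructs the labels, and Section~\ref{sec:qubit} states and proves the theorem.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base $2$, and $[N]=\{1,\dots,N\}$. We describe a quantum channel $\rho\mapsto\sum_K K\rho K^\dagger$ by its Kraus operators $K$; see~\cite{NC00}. Statements about these operators apply to all inputs, including those entangled with an outside system. The end-of-transmission symbol $\top$ and the erasure symbol $\bot$ are states orthogonal to $\ket0$ and $\ket1$.

A \emph{matching} between strings $S$ and $T$ is a set of pairs $(i,u)$ with $S_i=T_u$ that can be listed so that both coordinates strictly increase. A maximum matching is thus a longest common subsequence. We use two textbook facts, and only to bound running times.

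\begin{fact}[\cite{WF74}]\label{fact:lcs}
A maximum matching between two strings can be found in deterministic polynomial time.
\end{fact}

\begin{fact}[\cite{Ben73}]\label{fact:rev}
If $f$ is computable in polynomial time, then $\ket x\mapsto\ket x\ket{f(x)}$ is implemented exactly by polynomial-time uniform reversible circuits that return their workspace to zero. If $f$ is also injective and can be inverted on its image in polynomial time, the same holds for $\ket x\mapsto\ket{f(x)}$ and its inverse.
\end{fact}

\section{Quantum insdel channels, and a framing scheme}\label{sec:frames}

\subsection{Definition of the channels}

We start with the qubit case of the model of~\cite{LTY19}.

\begin{definition}[Qubit insdel channel]
A \emph{qubit insdel channel} with $p$ deletions and $q$ insertions takes $n'$ qubits to $n'-p+q$ qubits. It moves some $n'-p$ of the input qubits, unchanged and in order, to some $n'-p$ of the output positions. It applies an arbitrary quantum channel from the other $p$ input qubits to the other $q$ output positions. It has \emph{error rate $\delta$} if $p+q\le\delta n'$.
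\end{definition}

In~\cite{LTY19} the output is then padded to a fixed length with copies of $\top$. The receiver can detect and remove these without affecting the other registers, so we omit them. The sender Alice and the receiver Bob know only $n'$ and $\delta$ about the channel.

Next we make precise what the reduction must produce. Divide $n$ qubits into \emph{chunks} of $r$ consecutive qubits, the last one possibly shorter.

\begin{definition}[Corruptions and erasures]
Consider a channel from $n$ qubits to $n$ registers, each spanned by $\ket0,\ket1,\ket\bot$. It \emph{corrupts or erases at most $b$ chunks} if it has a Kraus representation in which every operator is the tensor product of an operator on at most $b$ chunks with the identity on the others. The affected chunks may depend on the operator.
\end{definition}

This is the usual error model of quantum coding: after each $\bot$ is replaced by $\ket0$, any code that corrects arbitrary errors on $b$ chunks recovers its message exactly~\cite[Chapter~10]{NC00}.

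\subsection{Codewords that cannot overlap}

\begin{lemma}\label{lem:code}
For every $\ell\ge2$ there is an injection $c:\{0,1\}^\ell\to\{0,1\}^L$, with $L=\ell+O(\log\ell)$, such that distinct occurrences of codewords in any binary string are disjoint. Encoding, inverting and recognizing codewords take time polynomial in $\ell$.
\end{lemma}

\begin{proof}
Let $s=\lceil\log(\ell+2)\rceil$ and $k=\lceil\ell/s\rceil$. Pad the input $z$ with zeros and cut it into $s$-bit words $z_1,\dots,z_k$. Since $k+1<2^s$, there is a first $s$-bit word $w$ outside $\{0^s,z_1,\dots,z_k\}$. Put
\[
c(z)=0^{2s}\;1\;w\;(z_1\oplus w)\cdots(z_k\oplus w)\;1 .
\]
Its length is at most $\ell+4s+1$. To invert, read $w$ and remove the mask. To recognize a codeword, invert and encode again.

The $s$-bit words between the two displayed ones are nonzero, so $0^{2s}$ occurs in a codeword only at its start. If a second codeword began later inside it, the $2s$ leading zeros of the second would either lie within the first or cover its final $1$. Both are impossible.
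\end{proof}

\subsection{Finding the codewords in the quantum setting}

Write the input of $c$ as $(a,x)$, where $x$ has $r$ bits and the \emph{label} $a$ has $\ell-r$ bits. Each label gives an isometry
\[
V_a\ket{x}=\ket{c(a,x)} .
\]
A \emph{window} is a set of $L$ consecutive positions. The \emph{layout} of a binary string is the list, from left to right, of all pairs $(W,a)$ such that the window $W$ holds a codeword with label $a$. By Lemma~\ref{lem:code}, the windows of a layout are disjoint. Let $P_\lambda$ project onto the span of the strings with layout $\lambda$. The measurement $\{P_\lambda\}$ leaves encoded data alone, whatever surrounds it.

\begin{lemma}\label{lem:measure}
Let $V=\bigotimes_{i\in G}V_{a_i}$, with outputs placed in disjoint windows $W_i$, and let $R$ be the set of remaining positions. For each layout $\lambda$ there is a projector $Q_\lambda$ on $R$ such that
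\[
P_\lambda\,(V\otimes\rI_R)=V\otimes Q_\lambda .
\]
Moreover, $Q_\lambda=0$ unless $\lambda$ contains every pair $(W_i,a_i)$.
\end{lemma}

\begin{proof}
Consider a string with $c(a_i,x_i)$ in each $W_i$ and $y$ in $R$. Its layout contains every $(W_i,a_i)$. By Lemma~\ref{lem:code}, all its other codewords lie inside $R$. So the layout depends on $y$ and not on the $x_i$. Let $Q_\lambda$ project onto the span of those $y$ that give $\lambda$. The identity then holds on every basis vector.
\end{proof}

\section{Greedy labels and the recovery of indices}\label{sec:labels}

This section is entirely classical. Bob could mistake one chunk for another with the same label, so we want few such mistakes to be consistent with the order of transmission.

\subsection{Choosing the labels}

\begin{definition}[Chain]
A \emph{chain} of a string $S$ is a matching between $S$ and itself in which every pair $(i,j)$ has $i<j$. Its \emph{end} is its largest first coordinate. The empty chain has end $0$.
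\end{definition}

Chains are one-sided versions of the self-matchings of~\cite{HS17}.

\begin{lemma}\label{lem:labels}
Given integers $N,m\ge1$, one can find, deterministically and in time polynomial in $N$ and $m$, a string $S\in[m^2]^N$ whose chains all have at most $3N/m$ pairs.
\end{lemma}

\begin{proof}
Let $\theta=m/(m+1)$, and give a chain with end $h$ the weight $\theta^h$. Let $\Phi_j$ be the total weight of the chains of $S_1\cdots S_j$, so that $\Phi_0=1$. For $j=1,\dots,N$ in turn, \emph{choose the first letter $S_j$ that minimizes $\Phi_j$}.

A chain that is new at step $j$ consists of an old chain, with end $h$ say, and one more pair $(i,j)$ with $h<i<j$. That pair is allowed by just one choice of $S_j$, namely $S_i$. Summed over all $m^2$ choices of $S_j$, the extensions of this old chain therefore weigh at most $\sum_{i>h}\theta^i=m\theta^h$. Adding over the old chains and averaging over the choices gives
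\[
\Phi_j\le\Bigl(1+\frac{m}{m^2}\Bigr)\Phi_{j-1}=\theta^{-1}\Phi_{j-1},
\qquad\text{and so}\qquad \Phi_N\le\theta^{-N}.
\]
A chain with $k$ pairs has $2^k$ subsets, each a chain of weight at least $\theta^N$. Hence
\[
2^k\le\theta^{-2N}\le e^{2N/m}\le2^{3N/m}.
\]

To compute $\Phi_j$, write it as $\sum_iA_j(i)\theta^i$, where $A_j(i)$ counts the chains of $S_1\cdots S_j$ with end $i$. By the description of new chains above, $A_j(i)-A_{j-1}(i)$ equals $\sum_{h<i}A_{j-1}(h)$ if $1\le i<j$ and $S_i=S_j$, and equals $0$ otherwise. A chain is determined by its two sets of coordinates, so these counts are at most $4^N$. Each candidate value of $\Phi_j$ can thus be computed exactly in polynomial time.
\end{proof}

\subsection{Recovering the indices}

With these labels, any two nearly complete explanations of a received string nearly agree.

\begin{lemma}\label{lem:align}
Let $S$ be as in Lemma~\ref{lem:labels}, and let $T$ be any string of length at most $N+t$. If $M$ and $M'$ are matchings between $S$ and $T$, each of size at least $N-t$, then
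\[
|M\cap M'|\ge N-3t-6N/m .
\]
\end{lemma}

\begin{proof}
At least $2(N-t)-(N+t)=N-3t$ positions $u$ of $T$ are used by both matchings, say as $(i_u,u)\in M$ and $(j_u,u)\in M'$. Then $S_{i_u}=S_{j_u}$, and both $i_u$ and $j_u$ strictly increase with $u$. So the pairs $(i_u,j_u)$ with $i_u<j_u$ form a chain, as do the pairs $(j_u,i_u)$ with $j_u<i_u$. Hence $i_u\ne j_u$ for at most $6N/m$ positions $u$.
\end{proof}

\section{Coding for qubit insertion-deletion channels}\label{sec:qubit}

We can now prove the main theorem of~\cite{LTY19}.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $0<\delta\le1/2$, and put $r=\lceil\sqrt{\log(1/\delta)/\delta}\,\rceil$. There are an encoder from $n$ qubits to
\[
n'=n\bigl(1+O(\sqrt{\delta\log(1/\delta)})\bigr)
\]
qubits and a decoder with the following property. For every qubit insdel channel on $n'$ qubits with error rate $\delta$, the composition of encoder, channel and decoder corrupts or erases at most $O(\delta n)$ chunks of $r$ qubits, and hence at most $O(n\sqrt{\delta\log(1/\delta)})$ qubits. The encoder and decoder are circuits of size polynomial in $n$, constructed in deterministic polynomial time. All implied constants are absolute.
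\end{theorem}

The statement includes the block structure noted after the theorem in~\cite{LTY19}, and it makes the transmission length explicit. The error guarantees, written there with $\Theta$, are upper bounds. They are meant for small $\delta$: for $\delta>1/2$ and bounded away from $1$, they allow Bob to erase everything.

\begin{proof}
If $\delta n<1$, Alice sends her qubits unencoded and the channel can make no error. So assume $\delta n\ge1$.

Let $N=\lceil n/r\rceil$. Alice fills up the last chunk with qubits in state $\ket0$, whose positions Bob discards at the end. Take $S$ from Lemma~\ref{lem:labels} with $m=r$, and write its letters as labels of $\lceil2\log r\rceil$ bits. Take $c$ from Lemma~\ref{lem:code} with $\ell=r+\lceil2\log r\rceil$. Since $r\ge2$, its codewords have length $L=r+O(\log r)$.

\begin{framed}
\noindent\textbf{Alice's encoding}
\begin{enumerate}
\item For $i=1,\dots,N$, apply $V_{S_i}$ to chunk $i$. Call the resulting $L$ qubits \emph{frame $i$}.
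\item Send the frames in order, for a total of $n'=NL$ qubits.
\end{enumerate}
\end{framed}

\begin{framed}
\noindent\textbf{Bob's decoding}
\begin{enumerate}
\item Measure the layout $\lambda$ of the received qubits. Let $T$ be its string of labels.
\item Compute a maximum matching $M'$ between $S$ and $T$.
\item For each $(i,u)\in M'$, undo $V_{S_i}$ on the $u$th window of $\lambda$, and output the result as chunk $i$.
\item Fill the other output chunks with $\bot$, and discard the other received qubits.
\end{enumerate}
\end{framed}

Step~3 is well defined, because the measurement leaves the $u$th window in the image of $V_{T_u}=V_{S_i}$. For Step~1, Bob computes the layout into a fresh register, clears his workspace, and measures only that register. The efficiency claims follow from Facts~\ref{fact:lcs} and~\ref{fact:rev} and the running times in Lemmas~\ref{lem:code} and~\ref{lem:labels}.

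\medskip\noindent\emph{Errors.}
Fix a channel with $t$ insertions and deletions in all. Let $G$ be the set of $i$ such that all qubits of frame $i$ arrive and occupy a window, which we call $W_i$. Each insertion or deletion spoils at most one frame, so $|G|\ge N-t$. Encoding followed by the channel has Kraus operators $V\otimes K$, where $V=\bigotimes_{i\in G}V_{S_i}$ maps the chunks in $G$ to their windows, and $K$ maps the other chunks to the other positions. By Lemma~\ref{lem:measure}, the outcome $\lambda$ turns such an operator into
\[
V\otimes Q_\lambda K .
\]
Suppose this is nonzero. Then $\lambda$ contains $(W_i,S_i)$ for every $i\in G$, so
\[
M=\{(i,u): i\in G,\ W_i\text{ is the $u$th window of }\lambda\}
\]
is a matching between $S$ and $T$, and $|M'|\ge|M|\ge N-t$. The windows of $\lambda$ are disjoint and lie among at most $NL+t$ positions, so $|T|\le N+t$. Thus Lemma~\ref{lem:align} applies.

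For $(i,u)\in M\cap M'$, Bob applies $V_{S_i}^\dagger$ to $W_i$ and outputs the result as chunk $i$. The rest of Steps~3 and~4 acts on other registers. Every resulting Kraus operator therefore has the tensor factor $V_{S_i}^\dagger V_{S_i}=\rI$ on chunk $i$. So the number of corrupted or erased chunks is at most
\begin{equation}\label{eq:bound}
N-|M\cap M'|\le 3t+6N/r .
\end{equation}

\medskip\noindent\emph{Parameters.}
Put $\gamma=\sqrt{\delta\log(1/\delta)}$. Then $\delta\le\gamma\le1$ and $\gamma/\delta\le r\le2\gamma/\delta$. It follows that $r\le2\gamma n$ and $(\log r)/r\le2\log(1/\delta)/r\le2\gamma$. Hence
\[
n'\le(n+r)\,\frac Lr=n\,(1+O(\gamma)),
\]
and $t\le\delta n'=O(\delta n)$. Since $r^2\ge1/\delta$, we also have $N/r\le n/r^2+1\le2\delta n$. So~\eqref{eq:bound} is $O(\delta n)$, and these chunks contain $O(\delta nr)=O(\gamma n)$ qubits.
\end{proof}

\section{Conclusion}

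The reduction from qubit insdel errors to corruptions and erasures needs only codewords that cannot overlap, greedily chosen labels, and one longest common subsequence. The noise rate enters the construction through the choice of $r$, and the bound~\eqref{eq:bound} holds for every chunk size $r\ge2$ and every number $t$ of errors.

Synchronization strings have further features that the theorem does not require and that we do not reproduce, notably streaming decoding~\cite{HS17}, linear-time construction~\cite{HS18} and very small alphabets~\cite{XFQT26}. One may ask whether a greedy rule gives the first two as simply. Another question is whether an equally short argument can bring both the overhead and the error fraction below order $\sqrt{\delta\log(1/\delta)}$.

\end{document}
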